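# A Quadratic Law for Recovering Structured Signals from Magnitude-Only Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a structured signal $x^*\in\mathbb R^n$ from Gaussian magnitudes $y_i=|\langle a_i,x^*\rangle|$. Suppose that minimizing a convex regularizer would recover $x^*$ from $k$ *linear* measurements. We show that losing the signs at most squares this number, up to lower-order factors, whenever the regularizer has a semidefinite description of polynomial size. For polyhedral regularizers, $O(k^2\log n)$ magnitudes suffice in polynomial time. For general semidefinite regularizers, $k^2\,\mathrm{polylog}(n)$ magnitudes suffice in quasi-polynomial time, and $O(k^2n^{\eta})$ suffice in polynomial time for every fixed $\eta>0$. No initial estimate or sparsifying basis is needed.

The algorithms build their initialization from the description of the model, and we prove that access to a decoder alone is not enough. An algorithm that can only call a decoder or a projection routine needs $\Omega(n/\log^2 n)$ magnitudes or $e^{\Omega(k/\log n)}$ calls. This lower bound is unconditional.

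## I. Introduction

### A. Motivation

We wish to recover a nonzero vector $x^*\in\mathbb R^n$, up to sign, from
$$
y_i=|\langle a_i,x^*\rangle|,\qquad i=1,\dots,m, \tag{1}
$$
where the $a_i$ are independent standard Gaussian vectors, forming the rows of a matrix $A$. When $m\ll n$, the signal must have some structure.

If the signs are observed, one theory covers many kinds of structure. One chooses a convex regularizer $f$ and solves
$$
\min f(z)\quad\text{subject to}\quad Az=Ax^*. \tag{2}
$$
The number of measurements at which (2) starts to succeed is the statistical dimension $\mathrm{sd}(f,x^*)$ of the descent cone [2], [3].

Only part of this theory has been carried over to (1). Given a good initial estimate, local methods converge for general regularizers with about $\mathrm{sd}(f,x^*)$ samples [4]. Initial estimates, however, have been designed one model at a time. Jagatap and Hegde [1] rank coordinates to recover $s$-sparse signals from $O(s^2\log n)$ magnitudes. By ranking blocks of length $b$ they obtain $O((s^2/b)\log n)$. They call for a systematic use of signal models in phase retrieval and leave richer models open.

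Such rankings need a short list of places where the energy of the signal may lie, and a general regularizer does not come with one. To our knowledge, it was not known whether any fixed power of $\mathrm{sd}(f,x^*)$ suffices for efficient recovery.

> ***Challenge:*** *Does every tractable model for compressive sensing yield a tractable algorithm for compressive phase retrieval? At what cost in samples?*

### B. Our contributions

The answer depends on how the model is given. The size of a regularizer, defined in Section III, is the size of a linear or semidefinite program that represents it.

**Theorem I.1 (Quadratic law).** *Let $f$ be a gauge of size $N$, and put $\nu=n+N$. Fix $x^*\ne0$ with $f(x^*)<\infty$. Suppose we are given numbers $k,r$ with*
$$
\max\{1,\mathrm{sd}(f,x^*)\}\le k\le n,\qquad f(x^*)\le r\|x^*\|\le 2f(x^*).
$$
*For any $0<\epsilon<1/2$, with probability at least $0.9$, one can compute from (1) a vector $\hat x$ with $\min_\pm\|\hat x\pm x^*\|\le\epsilon\|x^*\|$, using the following resources.*

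1. *If $f$ is polyhedral: $m=O(k^2\log\nu)$ samples and time $\nu^{O(1)}\log(1/\epsilon)$.*
2. *In general, for each integer $1\le D\le\log\nu$:*
$$
m=O\big((k+\log^2\nu)^2\,\nu^{C/D}\log^4\nu\big)
$$
*samples and time $\nu^{O(D)}\log(1/\epsilon)$.*

*All constants are absolute.*

The number of samples does not depend on $\epsilon$. The parameter $r$ plays the role of the sparsity level: for the $\ell_1$ norm and a flat $s$-sparse signal, $r\approx\sqrt s$.

Part 1 covers $\|\Omega z\|_1$ for an arbitrary matrix $\Omega$, including total variation on any graph. Part 2 covers overlapping group norms and nuclear norms of arbitrary linear functions of $z$. It also covers sums and infimal convolutions of these, with semidefinite cone constraints. For each of them, a known bound for linear measurements now gives a bound for magnitudes.

Particular models, such as blocks, allow fewer samples. Lowering the exponent 2 for all models would break the quadratic barrier for sparse signals, for which there is evidence of hardness [10], [11].

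Our second result, Theorem VI.1, concerns the usual interface of model-based compressive sensing [15], in which the model is a subroutine. With that interface, no bound of the form $\mathrm{poly}(k,\log n)$ is possible with polynomially many calls.

*Table I. Gaussian magnitudes needed when $k$ linear measurements suffice and $N=\mathrm{poly}(n)$.*

| Result | Model | Samples | Time |
|---|---|---|---|
| [1] | $s$-sparse, blocks of length $b$ | $O((s^2/b)\log n)$ | polynomial |
| [4] | general regularizer | about $k$ | needs an initial estimate |
| Theorem I.1 | any polyhedral gauge | $O(k^2\log n)$ | polynomial |
| Theorem I.1 | any semidefinite gauge | $O(k^2n^\eta)$ | polynomial |
| Theorem I.1 | any semidefinite gauge | $k^2\,\mathrm{polylog}(n)$ | $n^{O(\log n)}$ |
| Theorem VI.1 | oracle access only | $\Omega(n/\log^2n)$ | unless $e^{\Omega(k/\log n)}$ calls |

### C. Techniques

***Anchors.*** It is enough to find a short list of unit vectors, one of which has correlation about $k^{-1/2}$ with the signal. We call that vector an anchor. Multiplying an anchor by a spectral matrix gives a noisy linear observation of the signal, which the model can denoise with about $k^2$ samples.

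***Polyhedral models.*** By duality, a linear program certifies that a Gaussian vector correlates weakly with the model. Each dual multiplier is a bounded nonnegative function of that vector. The linear parts of these functions form the required list.

***Semidefinite models.*** Here the multiplier is a positive semidefinite matrix, and its linear part is no longer enough. We prove that after Gaussian smoothing it is a sum of $J$ smooth squares, with an error exponentially small in $J$. Truncating these squares gives a low-degree polynomial that must be large on every unit vector of the model. Contracting its coefficients with independent spectral matrices then leads to an anchor.

***Black-box models.*** We hide the signal so that only a query with correlation $\Omega(\sqrt{k/n})$ can detect it. Given the magnitudes, the unknown signs form a high-temperature Ising model. This makes such a query exponentially unlikely.

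### D. Paper organization

Section II reviews earlier work and Section III fixes notation. Sections IV and V treat polyhedral and semidefinite models. Section VI gives the lower bound, and Section VII lists open questions. The proofs are in the appendices.

## II. Related work

### A. Prior work

For sparse signals, bounds quadratic in the sparsity come from alternating minimization [5], [1], thresholded gradient descent [6] and convex lifting [7]. Fewer samples suffice when some entries are large [8], [9].

For general models, Soltanolkotabi [4] proves local convergence, and our descent stage is a variant of his results and those of [1]. Godeme and Fadili [12] analyze global minimizers of regularized nonconvex programs. The initialization of Liu, Ghosh and Scarlett [13] is nearly sample-optimal, but it requires maximizing a quadratic form over the model. For the related problem of structured PCA, Wang, Lou and Pananjady [14] give algorithms for unions of subspaces spanned by subsets of one basis. None of these gives an efficient initialization for an arbitrary regularizer.

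### B. Origins of the tools

The passage from a lift to nonnegative or semidefinite factors is due to Yannakakis [17] and Gouveia, Parrilo and Thomas [18]. Rescaling of such factors is studied in [19].

Approximating the factors by simple functions is the method behind the lower bounds of Chan, Lee, Raghavendra and Steurer [20] and Lee, Raghavendra and Steurer [21]. We use that idea to construct algorithms. The degree in [21] grows polynomially with the inverse error, which is too costly here, and our variance iteration replaces that step. Hopkins et al. [22] turn sum-of-squares relaxations of planted problems into spectral algorithms. Estimation by low-degree polynomials is developed in [23].

Denoising by linear maximization follows Plan and Vershynin [24]. A single large coordinate serves as an anchor in [8].

Hiding a spike behind a ball is classical in oracle lower bounds for convex bodies [25]; see also [26]. The weak recovery threshold of Mondelli and Montanari [27] excludes constant correlation with the signal, whereas we need exponential tail bounds at scale $\sqrt{k/n}$. We obtain them with the Gaussian decoupling of spins used by Bauerschmidt and Bodineau [28].

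## III. Preliminaries

For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm of the entries. We write $\mathbb B$ for the unit ball of $\mathbb R^n$, $n\ge2$, and $g$ for a standard Gaussian vector. Norms $\|\cdot\|_{L^p}$ refer to the law of $g$. The letters $C,c$ denote positive absolute constants. Put
$$
x=\frac{x^*}{\|x^*\|},\quad X=xx^\top,\quad \mathrm{dist}(u,v)=\min_\pm\|u\pm v\|,\quad w(\mathcal K)=\mathbb E\sup_{z\in\mathcal K}|\langle g,z\rangle| .
$$

A *gauge* is a closed, convex, positively homogeneous function $f:\mathbb R^n\to[0,\infty]$ with $f(0)=0$. Its descent cone $\mathcal C$ is generated by $\{z-x^*:f(z)\le f(x^*)\}$, and
$$
\mathrm{sd}(f,x^*)=\mathbb E\Big(\sup_{h\in\mathcal C\cap\mathbb B}\langle g,h\rangle\Big)^2 .
$$

**Lifts.** A set has a *lift of size $N$* if it is an affine image of a bounded set $\{B\in\mathcal A:B\succeq0\}$, where $\mathcal A$ is an affine space of symmetric $N\times N$ matrices. The lift is *polyhedral* if these matrices are diagonal. A gauge has size $N$ if, for each $r\ge0$, we are given such a lift of
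$$
\{(z,s): f(z)\le s\le r,\ \|z\|_\infty\le1\}.
$$
The gauge is polyhedral if these lifts are. We work in real arithmetic and count a semidefinite or determinant maximization program as taking time polynomial in its size.

The initialization works with a *model set*. This is a set $\mathcal K$ with a lift of size $N$, together with a number $w$, such that
$$
x\in\mathcal K\subseteq2\mathbb B,\qquad \max\{1,w(\mathcal K)\}\le w\le2\sqrt n. \tag{3}
$$
Again $\nu=n+N$. Write $h(g)=\sup_{z\in\mathcal K}|\langle g,z\rangle|$.

**Lemma III.1.** *After a change of variables that does not increase $N$,*
$$
\mathcal K=\mathcal L(\mathcal S),\qquad \mathcal S=\{B\in V:B\succeq0,\ \operatorname{tr}B=1\},
$$
*where $V$ is a linear space of symmetric matrices containing $I$ and $\mathcal L:V\to\mathbb R^n$ is linear. For each $\bar w>0$ there is a measurable matrix function $F$ with*
$$
F(g)\succeq0,\qquad \operatorname{tr}F(g)\le2N,\qquad \Pi_VF(g)=\Big(I-\frac{\mathcal L^*g}{\bar w}\Big)\mathbf 1\{h(g)\le\bar w\}. \tag{4}
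$$
*Here $\Pi_V$ is the orthogonal projection onto $V$. For a polyhedral lift, $F(g)$ is diagonal and computable in polynomial time.*

**Spectral matrices.** Let $\delta_0<1/4$ be the absolute constant of Theorem IV.2. Let $\phi^2$ be the average of $y_i^2$ over a sufficiently large constant number of samples. With probability $0.99$,
$$
\big|\phi-\|x^*\|\big|\le\tfrac12\delta_0\|x^*\|. \tag{5}
$$
We condition on this event in the analysis. A *spectral matrix* is formed from a fresh batch of $m_0$ samples:
$$
M=\frac1{m_0}\sum_i\mathbf 1\{y_i>\phi\}\,(a_ia_i^\top-I).
$$

**Lemma III.2.** *We have $\mathbb EM=\theta X$ with $\theta\ge1/5$. The error $W=M/\theta-X$ satisfies:*

1. *$\mathbb E\langle H,W\rangle^2\le C\|H\|^2/m_0$ for every matrix $H$;*
2. *$\mathbb E\|PWP\|_{\rm op}\le C\sqrt{d/m_0}$ for every orthogonal projection $P$ of rank $d\le m_0$;*
3. *$\mathbb E\sup_{z\in\mathcal K}|z^\top Wv|\le Cw/\sqrt{m_0}$ for every unit vector $v$.*

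Our algorithms are unchanged when $M$ is multiplied by a positive number. In the proofs we therefore write $M=X+W$.

## IV. Phase retrieval for polyhedral models

### A. Initialization

Both initializations end with the following procedure.

> **Algorithm 1: Rounding.**
> *Input:* a list of unit vectors and two fresh spectral matrices $M,M'$.
> 1. For each $v$ in the list, let $z_v$ maximize $z^\top Mv$ over $\mathcal K\cap\mathbb B$.
> 2. Among the $z_v$, choose $z$ with the largest value of $z^\top M'z$.
>
> *Output:* $x^0=\phi z$.

For a polyhedral model, the list is computed without any measurements.

> **Algorithm 2: Polyhedral initialization.**
> 1. Take $F$ from (4) with $\bar w=12w$.
> 2. For $j=1,\dots,N$, let $\hat b_j$ be the average of $F_{jj}(g)\,g$ over $CnN^2w^2$ simulated Gaussian vectors.
> 3. Apply Algorithm 1 to the vectors $-\hat b_j/\|\hat b_j\|$ with $\hat b_j\ne0$.

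**Theorem IV.1.** *For a polyhedral model set, Algorithm 2 uses $O(w^4\log\nu)$ samples and polynomial time. With probability at least $0.95$, (5) holds and $\mathrm{dist}(x^0,x^*)\le\delta_0\|x^*\|$.*

The proof is in Appendix B.

### B. Descent to the signal

The descent alternates between estimating the signs and solving a relaxed form of (2). It reuses one fresh batch $(A,y)$ of $m_1$ samples and applies to every gauge.

> **Algorithm 3: Descent.** For $t=0,1,\dots$, let $x^{t+1}$ minimize $f(z)$ subject to
> $$\|Az-\operatorname{sign}(Ax^t)\circ y\|\le \tfrac1{16}\delta_02^{-t}\phi\sqrt{m_1},\qquad \|z\|_\infty\le2\phi,\qquad f(z)\le2\phi r .$$

**Theorem IV.2.** *There is an absolute constant $\delta_0>0$ with the following property. Suppose (5) holds, $\|x^0-x^*\|\le\delta_0\|x^*\|$, and $m_1\ge Ck$. Then, with probability at least $0.99$,*
$$
\|x^t-x^*\|\le\delta_02^{-t}\|x^*\|\qquad\text{for all }t.
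$$

### C. Robustness to noise

**Corollary IV.3.** *Suppose $y_i=|\langle a_i,x^*\rangle|+\xi_i$, where the $\xi_i$ are i.i.d. and independent of $A$. Suppose also that $|\xi_i|\le\sigma\le c\|x^*\|$ for a known $\sigma$. Then both parts of Theorem I.1 hold with error $\epsilon\|x^*\|+C\sigma$.*

Theorem IV.2 and Corollary IV.3 are proved in Appendix D.

## V. Phase retrieval for semidefinite models

### A. Polynomial witnesses

Consider a tensor $T\in(\mathbb R^{n\times n})^{\otimes q}\otimes\mathbb R^d$ that is symmetric in its $q$ matrix slots. Square brackets denote contraction in the leading slots. We call $T$ a *$\kappa$-witness* for $x$ if
$$
\|T[X^{\otimes q}]\|>\kappa^{-q}\|T\|. \tag{6}
$$
The simplest example is a coordinate marginal. For a unit $s$-sparse vector, some $e_je_j^\top$ is a $2s$-witness.

We compute witnesses from the lift. Fix $1\le D\le\log\nu$ and set
$$
\ell=\lceil C_0\log\nu\rceil,\quad J=\ell D,\quad \bar w=w+4\sqrt J,\quad \lambda=3e\bar w,\quad \Lambda(u)=I-\frac{3}{\lambda}\mathcal L^*u .
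$$
Since $\lambda\le9(2\sqrt n+4\ell)$, we can fix the absolute constant $C_0\ge1$ so that $e^{\ell/2}\ge16N\lambda$.

Let $Z(u)$ be the vector of monomials in $u\in\mathbb R^n$ of degree at most $D$, tensored with $I_N$. For a matrix polynomial write $\Phi(u)=\sum_j\Phi_j[u^{\otimes j}]$, with $\Phi_j$ symmetric in its $j$ vector slots. We seek
$$
\Phi(u)=Z(u)^\top GZ(u),\qquad G\succeq0,
$$
such that
$$
\sum_{j\le D}\lambda^j\|\Pi_V\Phi_j-\Lambda_j\|\le1,
\qquad
\|\Phi_j\|\le6NJD\,(e\ell)^{j/2}\quad(D<j\le2D). \tag{7}
$$
This is a semidefinite program in $G$ of size $\nu^{O(D)}$. It depends only on the model.

**Theorem V.1.** *Program (7) is feasible. There is a number*
$$
\kappa=O\big((w^2+\log^2\nu)\,\nu^{C/D}\log\nu\big),\qquad \kappa\ge w^2,
$$
*with the following property. For every solution $\Phi$ and every unit vector $x\in\mathcal K$, some $\Phi_j$ with $D<j\le2D$ is a $\kappa$-witness for $x$. Here the first $2\lfloor j/2\rfloor$ vector slots of $\Phi_j$ are paired into matrix slots.*

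Feasibility is the main point. It rests on a dimension-free inequality.

**Lemma V.2.** *If $R$ is a bounded random positive semidefinite matrix, then*
$$
\big\|\mathbb ER^2-(\mathbb ER)^2\big\|^2\le\tfrac13\,\mathbb E\|R^2\|^2 .
$$

Thus the average of a positive semidefinite function is the square of an average plus a smaller positive semidefinite remainder. The same step can then be applied to the remainder.

### B. Initialization

> **Algorithm 4: Semidefinite initialization.**
> 1. Solve (7). Form independent spectral matrices $M_1,\dots,M_D$, $M_1',\dots,M_{D-1}'$ and $M''$, each with $m_0=C\kappa^2\log\nu$.
> 2. For each $D<j\le2D$ and $1\le i\le\lfloor j/2\rfloor$, compute
> $$Y=\Phi_j[M_1\otimes\cdots\otimes M_i],\qquad Y'=\Phi_j[M_1'\otimes\cdots\otimes M_{i-1}'].$$
> Contract $Y'$ with $Y$ in all but the first matrix slot of $Y'$. This gives a symmetric $n\times n$ matrix $H$.
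> 3. For each such $H$ and each $d\le n$, compress $M''$ to the span of the top $d$ eigenvectors of $H$. Add a top unit eigenvector of the compression, and its negative, to a list.
> 4. Apply Algorithm 1 to the list.

**Theorem V.3.** *For any model set, Algorithm 4 uses $O(D\kappa^2\log\nu)$ samples and time $\nu^{O(D)}$. With probability at least $0.95$, (5) holds and $\mathrm{dist}(x^0,x^*)\le\delta_0\|x^*\|$.*

These results are proved in Appendix C. The descent stage is again Algorithm 3.

## VI. Black-box models

Fix an integer $1\le k\le n$ and put $\rho=\sqrt{k/(2n)}$. To a unit vector $x$ we attach two models. The first is the norm
$$
f_x(z)=\min_{\alpha\in\mathbb R}\big(|\alpha|+\|z-\alpha x\|/\rho\big).
$$
The second, $\mathcal M_x$, is a block-sparse model with one extra line. Partition the coordinates into $\lceil n/k\rceil$ blocks of length at most $k$. Then $\mathcal M_x$ is the union of the corresponding coordinate subspaces and $\mathbb Rx$.

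An algorithm may call two oracles.

- The *decoder* takes any nonempty closed convex set and returns a minimizer of $f_x$ on it, with the minimum value.
- The *projector* takes a vector and returns a nearest point of $\mathcal M_x$, breaking ties between blocks in a fixed order.

With linear measurements, either oracle gives recovery from $O(k+\log n)$ samples [3], [16].

**Theorem VI.1.** *Let $x^*\sim\mathcal N(0,I_n)$ and $x=x^*/\|x^*\|$. Then $\mathrm{sd}(f_x,x^*)\le k+2$. Suppose $m\le cn/\log^2n$. Consider any algorithm, with unlimited computation, that receives $(A,|Ax^*|)$, makes at most $Q$ adaptive oracle calls, and outputs a unit vector $\hat x$. Then*
$$
\mathbb P\big(|\langle\hat x,x\rangle|\ge\rho\big)\le2(Q+1)e^{-ck/\log n}+C/n .
$$

For example, when $k=\lceil\log^3n\rceil$, polylogarithmically many linear measurements suffice. With polynomially many calls, nearly $n$ magnitudes are necessary. The proof is in Appendix E.

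## VII. Discussion

The quadratic sample complexity familiar from sparse phase retrieval is an upper bound for every gauge with a small semidefinite description. That description carries information which a decoder for the same model does not reveal.

For general semidefinite models we have not obtained polynomial time and a polylogarithmic overhead together. Program (7) is also too large to be practical. Our guarantees are for each fixed signal and for real Gaussian measurements. Uniform guarantees and Fourier measurements remain to be treated.

## Appendix A. Lifts and spectral matrices

**Proof of Lemma III.1.** Restrict all matrices to the range of a feasible matrix of maximal rank. This range contains the range of every feasible matrix, so we may assume that some feasible matrix is positive definite.

Let $B_0$ maximize the determinant over the compact feasible set. The first-order condition gives $\operatorname{tr}(B_0^{-1}B)=N$ on $\mathcal A$. After the substitution $B\mapsto B_0^{-1/2}BB_0^{-1/2}/N$, the space $\mathcal A$ contains $I/N$ and consists of matrices of trace one. Let $V$ be its linear span, and extend the affine map linearly to $V$.

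Suppose $h(g)\le\bar w$, and put $Y=I-\mathcal L^*g/\bar w\in V$. For $B\in\mathcal S$,
$$
\operatorname{tr}(YB)=1-\langle g,\mathcal LB\rangle/\bar w\in[0,2].
$$
Since $V$ contains a positive definite matrix, semidefinite duality gives $F\succeq0$ with $\Pi_VF=Y$. Since $I\in V$, we have $\operatorname{tr}F=\operatorname{tr}Y\le2N$.

Choose the solution of least norm, and put $F=0$ when $h(g)>\bar w$. This function is semialgebraic, hence measurable. If $V$ consists of diagonal matrices, the least-norm solution is diagonal. ∎

**Proof of Lemma III.2.** The weight $\mathbf 1\{y_i>\phi\}$ is independent of the component of $a_i$ orthogonal to $x$. Hence $\mathbb EM=\theta X$ with $\theta=2s\varphi(s)$, where $s=\phi/\|x^*\|$ and $\varphi$ is the standard normal density. As $s\in[1/2,2]$, we have $\theta\ge1/5$.

Part 1 follows from $\mathbb E\langle H,aa^\top-I\rangle^2\le2\|H\|^2$.

Let $\hat\Sigma=m_0^{-1}\sum_i a_ia_i^\top$. For any seminorm $p$, symmetrization, the contraction principle and desymmetrization [31, Ch. 6] give
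$$
\mathbb E\,p(W)\le(4/\theta)\,\mathbb E\,p(\hat\Sigma-I).
$$
Part 2 is now the standard bound for a Gaussian sample covariance in dimension $d$ [31, Ch. 4].

For part 3, $(\hat\Sigma-I)v$ has the law of
$$
(\chi^2/m_0-1)v+(\chi/m_0)(I-vv^\top)g,
$$
where $\chi^2$ is chi-squared with $m_0$ degrees of freedom and independent of $g$. The two terms contribute at most $2\sqrt{2/m_0}$ and, by Jensen's inequality, $w/\sqrt{m_0}$. ∎

## Appendix B. Polyhedral initialization

**Lemma B.1.** *Suppose a list of $L$ unit vectors contains $v$ with $\langle v,x\rangle\ge\beta>0$. If $m_0\ge C(w^2/\beta^2+\log L)$, then with probability at least $0.98$, Algorithm 1 returns $x^0$ with $\mathrm{dist}(x^0,x^*)\le\delta_0\|x^*\|$.*

*Proof.* Put $\varepsilon=\delta_0^2/32$. The inequality $z_v^\top Mv\ge x^\top Mv$ gives
$$
\langle v,x\rangle\,(1-\langle z_v,x\rangle)\le2\sup_{z\in\mathcal K}|z^\top Wv|.
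$$
By Lemma III.2 and Markov's inequality, $\langle z_v,x\rangle\ge1-\varepsilon$ with probability $0.99$.

For fixed $z\in\mathbb B$, the quantity $z^\top W'z$ is an average of centered variables with bounded subexponential norm. By Bernstein's inequality, with probability $0.99$ it is at most $\varepsilon$ in absolute value for all $L$ candidates.

The chosen $z$ therefore has $\langle z,x\rangle^2\ge1-4\varepsilon$. So $\mathrm{dist}(z,x)^2\le8\varepsilon=\delta_0^2/4$. Combine this with (5). ∎

**Proof of Theorem IV.1.** Put $b_j=\mathbb E[F_{jj}(g)g]$ and $\mu_j=\mathbb EF_{jj}(g)$. Write $x=\mathcal LB$ with $B\in\mathcal S$. The diagonal entries $B_j$ form a probability vector, and (4) gives
$$
\sum_jB_jF_{jj}(g)=\big(1-\langle g,x\rangle/\bar w\big)\mathbf 1\{h(g)\le\bar w\}.
$$
The event $\{h\le\bar w\}$ is symmetric. Its complement has probability at most $1/12$, so Cauchy–Schwarz gives $\mathbb E[\langle g,x\rangle^2\mathbf 1\{h>\bar w\}]\le1/2$. It follows that
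$$
\sum_jB_j\mu_j\le1,\qquad \sum_jB_j\langle-b_j,x\rangle\ge\frac1{2\bar w}.
$$

Let $s=\sqrt{2\log(2N)}$. Since $0\le F_{jj}\le2N$, every unit vector $u$ satisfies
$$
\langle b_j,u\rangle\le s\mu_j+2N\,\mathbb E(\langle g,u\rangle-s)_+\le s\mu_j+1.
$$
Thus $\sum_jB_j\|b_j\|\le s+1$.

We have $\sum_j\mathbb E\|F_{jj}(g)g\|^2\le4N^2n$. So with probability $0.99$ the simulation gives $\|\hat b_j-b_j\|\le1/(4\bar w)$ for all $j$. Then
$$
\sum_jB_j\langle-\hat b_j,x\rangle\ge\frac1{4\bar w},\qquad\sum_jB_j\|\hat b_j\|\le s+2 .
$$
Some vector in the list therefore has correlation at least $\beta=1/(4\bar w(s+2))$ with $x$. Lemma B.1 finishes the proof. ∎

## Appendix C. Semidefinite initialization

**Proof of Lemma V.2.** Let $\Sigma=\mathbb ER^2-(\mathbb ER)^2\succeq0$ and $S=\Sigma^{1/2}$. We have
$$
\mathbb E(R-S/2)^2=\Sigma+(\mathbb ER-S/2)^2\succeq\Sigma .
$$
Let $(r_a,u_a)$ and $(s_b,v_b)$ be orthonormal eigensystems of $R$ and $S$. Then
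$$
\begin{aligned}
\operatorname{tr}S^4&\le\mathbb E\operatorname{tr}\big(S^2(R-S/2)^2\big)
=\mathbb E\operatorname{tr}\big(S^2R^2-S^3R+S^4/4\big)\\
&=\mathbb E\sum_{a,b}\langle u_a,v_b\rangle^2\,s_b^2(r_a-s_b/2)^2 .
\end{aligned}
$$
For $r,s\ge0$ we have $-s^2/2\le s(r-s/2)\le r^2/2$. Hence $s^2(r-s/2)^2\le(r^4+s^4)/4$. The weights $\langle u_a,v_b\rangle^2$ are doubly stochastic, so
$$
\operatorname{tr}S^4\le\tfrac14\,\mathbb E\operatorname{tr}R^4+\tfrac14\operatorname{tr}S^4 .
$$
Rearranging proves the lemma. ∎

**Proof of Theorem V.1.** We use the Ornstein–Uhlenbeck operator
$$
(U\Psi)(z)=\mathbb E\,\Psi\big(e^{-1/J}z+\sqrt{1-e^{-2/J}}\,g\big)
$$
and the transform $\widetilde\Psi(u)=\mathbb E\Psi(g+u)$. From the definitions,
$$
\widetilde{U\Psi}(u)=\widetilde\Psi(e^{-1/J}u). \tag{8}
$$
Let $\widetilde\Psi_j$ be the Taylor coefficient tensor of $\widetilde\Psi$ of degree $j$ at the origin. Two standard facts about Hermite expansions, applied entrywise, are
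$$
\sum_j j!\,\|\widetilde\Psi_j\|^2=\|\Psi\|_{L^2}^2,\qquad
\|\nabla^aU\Psi\|_{L^2}^2\le a!\,(J/2)^a\|\Psi\|_{L^2}^2 . \tag{9}
$$
The first is Parseval's identity. For the second, $\nabla^aU$ multiplies the squared norm of the Hermite component of degree $d$ by at most $d^ae^{-2d/J}\le a!(J/2)^a$.

*Step 1: smooth squares.* Take $F$ from (4). Starting from $F_0=F$, define for $0\le p<J$
$$
S_p=U\big(F_p^{1/2}\big),\qquad F_{p+1}=UF_p-S_p^2 .
$$
At each point, $F_{p+1}$ has the form $\mathbb ER^2-(\mathbb ER)^2$ with $R\succeq0$. By induction, $F_p\succeq0$ and $\operatorname{tr}F_p\le2N$ everywhere. In particular, each $S_p$ has bounded derivatives of every order.

Apply Lemma V.2 pointwise and integrate. Since $U$ preserves Gaussian integrals, $\|F_{p+1}\|_{L^2}^2\le\frac13\|F_p\|_{L^2}^2$. Therefore
$$
\|F_J\|_{L^2}\le2Ne^{-J/2}. \tag{10}
$$
Put $\rho_p=e^{-(J-1-p)/J}\le1$. Transform the identity $UF_p=S_p^2+F_{p+1}$, evaluate it at $\rho_pu$, and sum over $p$. By (8), the sum telescopes:
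$$
\widetilde F(u/e)=\sum_{p<J}\mathbb E\,S_p(g+\rho_pu)^2+\widetilde{F_J}(u). \tag{11}
$$

*Step 2: truncation.* Replace each $S_p$ by its Taylor polynomial before squaring:
$$
\Phi(u)=\sum_{p<J}\mathbb E\Big(\sum_{a\le D}\frac{\rho_p^a}{a!}\,\nabla^aS_p(g)[u^{\otimes a}]\Big)^2 .
$$
The matrices being squared are symmetric. So $\Phi(u)=Z(u)^\top GZ(u)$ for some $G\succeq0$. Up to degree $D$, it has the same Taylor coefficients as the sum in (11).

*Step 3: the high coefficients.* We have $\|F_p^{1/2}\|_{L^2}^2\le2N$. Symmetrizing a tensor does not increase its norm. So (9) and Cauchy–Schwarz give
$$
\|\Phi_j\|\le2NJ\,(J/2)^{j/2}\sum_{a+b=j}(a!\,b!)^{-1/2}\le2NJ(j+1)(eJ/j)^{j/2}.
$$
The last step uses $1/(a!\,b!)\le2^j/j!\le(2e/j)^j$. For $D<j\le2D$, this gives the second constraint in (7).

*Step 4: the low coefficients.* Let $E(g)=(I-\mathcal L^*g/\bar w)\mathbf 1\{h(g)>\bar w\}$. By (4),
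$$
\Pi_V\widetilde F(u/e)=\Lambda(u)-\widetilde E(u/e). \tag{12}
$$

Every $Y\in V$ satisfies $\|Y\|\le3N\sup_{B\in\mathcal S}|\operatorname{tr}(YB)|$. Indeed, $Y/\|Y\|$ is the difference of $I+Y/\|Y\|$ and $I$. Both are positive semidefinite elements of $V$, with traces at most $2N$ and $N$. Hence
$$
\|E(g)\|\le3N\big(1+h(g)/\bar w\big)\mathbf 1\{h(g)>\bar w\}.
$$

The function $h$ is 2-Lipschitz with mean at most $w$. Gaussian concentration gives $\mathbb P(h>w+s)\le e^{-s^2/8}$. Thus $\mathbb P(h>\bar w)\le e^{-2J}$ and $\|h\|_{L^4}\le w+4\le\bar w$. By Hölder's inequality, $\|E\|_{L^2}\le6Ne^{-J/2}$.

Combining this with (9)–(12), we get $\|\Pi_V\Phi_j-\Lambda_j\|\le8Ne^{-J/2}$ for $j\le D$. Therefore
$$
\sum_{j\le D}\lambda^j\|\Pi_V\Phi_j-\Lambda_j\|\le16N\big(\lambda e^{-\ell/2}\big)^D\le1 .
$$
So (7) is feasible.

*Step 5: every solution gives a witness.* Let $\Phi$ solve (7), and let $x=\mathcal LB$ be a unit vector with $B\in\mathcal S$. Then $\|B\|\le1$ and $\operatorname{tr}(\Lambda(\lambda x)B)=1-3=-2$. Since $\Phi(\lambda x)\succeq0$,
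$$
0\le\operatorname{tr}\big(\Phi(\lambda x)B\big)\le-2+1+\sum_{D<j\le2D}\lambda^j\|\Phi_j[x^{\otimes j}]\| .
$$
So $\|\Phi_j[x^{\otimes j}]\|\ge\lambda^{-j}/D$ for some $j$ in this range. In particular, $\Phi_j\ne0$.

Put $q=\lfloor j/2\rfloor\ge\max\{1,D/2\}$ and $K=6NJD^2\lambda\sqrt{e\ell}\le\nu^C$. Contraction with a unit vector does not increase the norm, and $j\le2q+1$. By the second constraint in (7),
$$
\|\Phi_j[X^{\otimes q}]\|\ge\|\Phi_j[x^{\otimes j}]\|\ge K^{-1}(e\ell\lambda^2)^{-q}\|\Phi_j\| .
$$
Thus (6) holds with $\kappa=2e\ell\lambda^2K^{2/D}$, which has the stated size. ∎

**Proof of Theorem V.3.** Let $T=\Phi_j$ be a $\kappa$-witness for $x$, with $q\le D$ matrix slots.

*Step 1: a matrix correlated with $X$.* Put $T_i=T[X^{\otimes i}]$, and choose $i\in\{0,\dots,q\}$ to maximize $\kappa^i\|T_i\|$. By (6), $i\ge1$ and $T_i\ne0$. By maximality,
$$
\|T_{i-l}\|\le\kappa^l\|T_i\|\qquad(0\le l\le i). \tag{13}
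$$

Consider $Y,Y',H$ for this pair $(j,i)$. Expand each spectral matrix as $X+W$. Terms with different sets of noise factors are orthogonal in expectation. By part 1 of Lemma III.2, contraction with an independent $W$ multiplies the expected squared norm by at most $C/m_0$.

Set $\varepsilon=C\kappa^2/m_0$. The symmetry of $T$ and (13) give
$$
\mathbb E\|Y-T_i\|^2\le\sum_{l=1}^i\binom il\Big(\frac C{m_0}\Big)^l\|T_{i-l}\|^2\le\big((1+\varepsilon)^D-1\big)\|T_i\|^2 .
$$
The same bound holds for $\mathbb E\|Y'[X]-T_i\|^2$, where $\binom{i-1}l$ replaces $\binom il$. Similarly,
$$
\mathbb E\|Y'\|^2\le\sum_{l=0}^{i-1}\binom{i-1}l\Big(\frac C{m_0}\Big)^l\|T_{i-1-l}\|^2\le(1+\varepsilon)^D\kappa^2\|T_i\|^2 .
$$

The choice of $m_0$ makes $\varepsilon D$ as small a constant as we wish. So with probability $0.99$, both $Y$ and $Y'[X]$ lie within $\|T_i\|/5$ of $T_i$, and $\|Y'\|\le C\kappa\|T_i\|$. On this event,
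$$
x^\top Hx=\langle Y'[X],Y\rangle\ge\tfrac12\|T_i\|^2,\qquad \|H\|\le\|Y'\|\,\|Y\|\le C\kappa\|T_i\|^2 . \tag{14}
$$

*Step 2: a subspace with enough energy.* Let $\mu_1\ge\dots\ge\mu_n$ be the positive parts of the eigenvalues of $H$, and put $\mu_{n+1}=0$. Let $P_d$ project onto the top $d$ eigenvectors, and set $\gamma=\max_d\|P_dx\|^2/\sqrt d$. Summation by parts and Cauchy–Schwarz give
$$
x^\top Hx\le\sum_d(\mu_d-\mu_{d+1})\|P_dx\|^2
\le\gamma\sum_d\mu_d\big(\sqrt d-\sqrt{d-1}\big)\le\gamma\|H\|\sqrt{1+\log n}.
$$
By (14), $\gamma\ge c/(\kappa\sqrt{\log\nu})$.

*Step 3: an anchor.* Fix $d$ attaining $\gamma$. Then $d\le\gamma^{-2}\le m_0$, and $P_d$ is independent of $M''$. By part 2 of Lemma III.2, with probability $0.99$ we have $\|P_dW''P_d\|_{\rm op}\le\gamma\sqrt d/4$. A top eigenvector $v$ of the compression then satisfies
$$
\langle v,x\rangle^2\ge\|P_dx\|^2-2\|P_dW''P_d\|_{\rm op}\ge\gamma/2 .
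$$
The list has at most $2D^2n$ vectors, and $w^2/\gamma=O(\kappa^2\sqrt{\log\nu})$. So Lemma B.1 applies with the same $m_0$.

We have used $2D+2$ batches. The failure probabilities, including that of (5), sum to at most $0.05$. ∎

## Appendix D. Descent and proof of the quadratic law

We use the following form of Gordon's theorem [30]. Let $\mathcal U$ be a set of unit vectors and $\omega=\mathbb E\sup_{u\in\mathcal U}\langle g,u\rangle$. With probability at least $1-2e^{-s^2/2}$, a standard Gaussian matrix $G$ with $p$ rows satisfies $\big|\|Gu\|-\sqrt p\big|\le\omega+1+s$ for all $u\in\mathcal U$.

**Proof of Theorem IV.2.** Normalize $\|x^*\|=1$. Let $\mathcal C'=\mathcal C\cup\mathbb R(x^0-x^*)$. This cone is independent of $A$, and its unit vectors have $\omega\le\sqrt k+1$.

Fix a small constant $\alpha>0$. Apply Gordon's theorem with $s=\sqrt{m_1}/400$ to $A$ and to each submatrix with $\lfloor\alpha m_1\rfloor$ rows. There are at most $(e/\alpha)^{\alpha m_1}$ such submatrices. For small $\alpha$ and $m_1\ge Ck$, with probability $0.995$, all $u\in\mathcal C'$ and all row sets $\mathcal I$ with $|\mathcal I|\le\alpha m_1$ satisfy
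$$
\tfrac12\sqrt{m_1}\,\|u\|\le\|Au\|\le2\sqrt{m_1}\,\|u\|,\qquad\|A_{\mathcal I}u\|\le\tfrac1{128}\sqrt{m_1}\,\|u\| . \tag{15}
$$
By a Chernoff bound, with probability $0.995$ at most $\alpha m_1/2$ rows have $|\langle a_i,x^*\rangle|\le\alpha/4$.

Set $\delta_0=(\alpha^3/128)^{1/2}$ and $\epsilon_t=\delta_02^{-t}$. Suppose inductively that $u=x^t-x^*\in\mathcal C'$ and $\|u\|\le\epsilon_t$.

Let $\mathcal I$ be the set of rows whose sign is estimated incorrectly. On these rows, $|\langle a_i,x^*\rangle|\le|\langle a_i,u\rangle|$. Hence
$$
|\mathcal I|\le\alpha m_1/2+16\|Au\|^2/\alpha^2\le\alpha m_1,
$$
and (15) gives
$$
\|Ax^*-\operatorname{sign}(Ax^t)\circ y\|\le2\|A_{\mathcal I}u\|\le\epsilon_t\sqrt{m_1}/64 . \tag{16}
$$

Since $\phi\ge1/2$, the vector $x^*$ is feasible for the next program. So $f(x^{t+1})\le f(x^*)$, which gives $x^{t+1}-x^*\in\mathcal C$. Feasibility of both vectors gives $\|A(x^{t+1}-x^*)\|\le\epsilon_t\phi\sqrt{m_1}/8$. By (15) and $\phi\le2$, we conclude that $\|x^{t+1}-x^*\|\le\epsilon_t/2$. ∎

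**Proof of Theorem I.1.** Ben-Tal and Nemirovski [29] construct a polytope $\mathcal Q$ with $\mathbb B\subseteq\mathcal Q\subseteq2\mathbb B$ and a polyhedral lift of size $O(n)$. Put
$$
\mathcal K=\{z\in\mathcal Q:f(z)\le r,\ \|z\|_\infty\le1\}.
$$
This set contains $x$. It has a lift of size $N+O(n)$, which is polyhedral if $f$ is.

Every $z\in\mathcal K/2$ has $f(z)\le f(x)$ and $\|z\|\le1$. Thus $\mathcal K/2-x\subseteq\mathcal C\cap2\mathbb B$, and
$$
w(\mathcal K)\le2(1+4\sqrt k)\le10\sqrt k .
$$
So (3) holds with $w=\min\{10\sqrt k,2\sqrt n\}$.

Apply Theorem IV.1 or Theorem V.3. Run Algorithm 3 from both $x^0$ and $-x^0$ for $O(\log(1/\epsilon))$ steps, discarding a run if it becomes infeasible. By Theorem IV.2, one run ends within $c\epsilon\|x^*\|$ of $x^*$.

To choose between the outputs, take one more sample $(a,y)$ and keep the output $z$ with the smaller residual
$$
\big||\langle a,z\rangle|-y\big|=\min_\pm|\langle a,z\pm x^*\rangle| .
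$$
With probability $0.98$, this is within constant factors of $\mathrm{dist}(z,x^*)$ for both outputs. The total failure probability is at most $0.08$. ∎

**Proof of Corollary IV.3.** The noise changes $\phi$ by at most $\sigma$, so (5) still holds after adjusting constants.

The weights in $M$ still lie in $[0,1]$ and are independent of the components of the $a_i$ orthogonal to $x$. Now $\theta=\mathbb E[2s\varphi(s)]$ with $s=(\phi-\xi_1)/\|x^*\|\in[1/2,2]$. So Lemma III.2 and both initializations are unchanged.

In the descent, normalize $\|x^*\|=1$. The right side of (16) grows by $\sigma\sqrt{m_1}$, so the induction continues while $\epsilon_t\ge64\sigma$. We stop at the first $t$ with $\delta_02^{-t}\phi<128\sigma$, if that comes before the planned last step. The error at that point is $O(\sigma)$.

Finally, each residual in the last comparison changes by at most $\sigma$. ∎

## Appendix E. The black-box lower bound

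**Lemma E.1.** *Let $x^*\sim\mathcal N(0,I_n)$, $y=|Ax^*|$ and $m\le cn/\log^2n$. With probability at least $1-C/n$ over $(A,y)$, every unit vector $z$ and every $s>0$ satisfy*
$$
\mathbb P\big(|\langle z,x^*\rangle|\ge s\mid A,y\big)\le2e^{-cs^2/\log n}.
$$

*Proof.* Put $\Sigma=(AA^\top)^{-1}$, $\Delta=\operatorname{diag}(y)$ and $R=\Delta(\|\Sigma\|_{\rm op}I-\Sigma)\Delta$.

With probability $1-C/n$, we have $\|y\|_\infty^2\le8n\log n$ and all singular values of $A$ lie in $\sqrt n\,(1\pm c'/\log n)$. Here $c'$ is as small as we wish when $c$ is small. On this event,
$$
\|\Sigma\|_{\rm op}\le2/n,\qquad 0\preceq R\preceq\tfrac12I .
$$

Given $A$, the vector $Ax^*$ is Gaussian with covariance $AA^\top$. It is independent of the projection of $x^*$ onto $\ker A$. So, given $(A,y)$, the signal has the law of
$$
A^\top\Sigma\Delta\tau+\Pi_{\ker A}\,g,
$$
where $\tau\in\{\pm1\}^m$ is independent of $g$ and
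$$
\mathbb P(\tau)\propto e^{-\tau^\top\Delta\Sigma\Delta\tau/2}\propto e^{\tau^\top R\tau/2}.
$$

For $b\in\mathbb R^m$ let $\mathcal Z(b)=\sum_\tau e^{\tau^\top R\tau/2+\langle b,\tau\rangle}$. Up to a constant factor,
$$
e^{-\|b\|^2}\mathcal Z(b)=\int_{\mathbb R^m}\exp\Big(-\tfrac12\|u\|^2-\|b\|^2+\sum_i\log\cosh\big((R^{1/2}u+b)_i\big)\Big)\,du .
$$
The second derivative of the exponent in a direction $(u',b')$ is at most
$$
-\|u'\|^2-2\|b'\|^2+\|R^{1/2}u'+b'\|^2\le0 .
$$
Marginals of log-concave functions are log-concave [32]. Thus $e^{-\|b\|^2}\mathcal Z(b)$ is log-concave. It is also even, so it is largest at $b=0$. This proves $\mathbb Ee^{\langle b,\tau\rangle}\le e^{\|b\|^2}$.

For a unit vector $z$ we have $\|\Delta\Sigma Az\|^2\le\|y\|_\infty^2\|\Sigma\|_{\rm op}\le16\log n$. Hence, for all real $t$,
$$
\mathbb E\big[e^{t\langle z,x^*\rangle}\mid A,y\big]\le\exp\big(t^2(16\log n+\tfrac12)\big).
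$$
Chernoff's bound completes the proof. ∎

**Proof of Theorem VI.1.** The unit ball of $f_x$ is the convex hull of $\pm x$ and $\rho\mathbb B$. Its descent cone at $x$ is the circular cone around $-x$ with half-angle $\arcsin\rho$. So
$$
\mathrm{sd}(f_x,x^*)\le\mathbb E\big(|\langle g,x\rangle|+\rho\|g\|\big)^2\le2+2\rho^2n=k+2 .
$$

Run the algorithm against two substitute oracles that do not depend on $x$.

- Given a convex set, the substitute decoder returns its point $z_0$ of least Euclidean norm and the value $\|z_0\|/\rho$. We record $z_0$.
- Given a vector $z$, the substitute projector returns its restriction to the block of largest energy. We record $z$.

We also record the output. Suppose that every nonzero recorded vector $z$ satisfies
$$
|\langle z,x\rangle|<\rho\|z\|. \tag{17}
$$
We claim that all substitute answers are then the true answers.

For the projector, the best block carries at least a fraction $1/\lceil n/k\rceil\ge\rho^2$ of the energy. By (17), the line $\mathbb Rx$ carries less.

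For the decoder, the case $z_0=0$ is clear. Otherwise put $u=z_0/(\rho\|z_0\|)$, so that $|\langle u,x\rangle|<1$. Take any $z$ in the queried set, and let $\alpha$ attain $f_x(z)$. Then
$$
f_x(z)=|\alpha|+\|z-\alpha x\|/\rho\ \ge\ \langle u,z\rangle\ \ge\ \|z_0\|/\rho\ \ge\ f_x(z_0).
$$
The second inequality holds because $z_0$ is the point of least norm. Equality throughout forces $\alpha=0$ and then $z=z_0$. So $z_0$ is the unique minimizer, and its value is $\|z_0\|/\rho$.

Under (17), the true run therefore coincides with the substitute run, and its output has correlation below $\rho$.

The at most $Q+1$ recorded vectors depend only on $(A,y)$ and the algorithm's own randomness. Outside an event of probability $C/n$, we have $\|x^*\|^2\ge n/2$. In that case, failure of (17) implies $|\langle z,x^*\rangle|\ge\|z\|\sqrt k/2$. Lemma E.1 and a union bound give the result. ∎
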